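# The Exponent of Tree-Width in Loading Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Judd showed that a neural network can be loaded efficiently when its support cone interaction (SCI) graph has small tree-width. If each cone has at most $K$ configurations and a decomposition of width $w$ is given, dynamic programming takes $K^w$ steps, up to a factor polynomial in $K$ and the input size. We determine how far this exponent can be lowered, for efficiently listable node function sets that contain the threshold functions.

Loading takes only $K^{(1/2+\varepsilon)w}$ steps. Unless the primal pathwidth SETH fails, it cannot be done in $K^{(1/2-\varepsilon)w}$ steps, even at depth 2 with a grid as SCI graph. For monotone circuits that work on arbitrary cone tables, a model that includes ordinary dynamic programming, we prove unconditionally that the best coefficient of $w$ is $2/3$. The example behind this bound also shows that the coefficient $2/3$ in Harvey and Wood's bound on the tree-width of line graphs is sharp.

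## 1 Introduction

To load a network is to choose a function for each node so that the network reproduces a list of examples. Judd [Jud88] proved this NP-complete and isolated a tractable case. Each output depends only on the nodes in its *support cone*. One can therefore list the configurations of each cone that fit the examples, and then combine the lists along a tree-decomposition of the graph that records which cones overlap. A bag of $w+1$ cones, each with $K$ configurations, costs $K^{w+1}$.

We ask for the least $\lambda$ such that $K^{\lambda w}$ steps suffice, up to polynomial factors. In Judd's range $w=O(\log n)$, with $K$ fixed, this number governs the degree of the polynomial running time.

The answer is smaller than 1 because the SCI graph is an intersection graph. A cone in a separator cannot share the same node with cones on both sides, since those cones would then be adjacent. It has to divide its $\log K$ bits among the sides. A division into two parts leads to the exponent $1/2$. Where the decomposition branches, a cone can divide into three parts, and this leads to $2/3$.

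We show that the larger cost is unavoidable for monotone computation on arbitrary cone tables (Theorem 3). Cancellation removes it entirely, up to an arbitrarily small loss in the exponent (Theorem 2). Any further improvement would give a faster algorithm for satisfiability parameterized by path-width (Theorem 1).

## 2 Relationship to Earlier Work

Judd's negative results concern tree-width $n^{\Omega(1)}$ and do not address the exponent. The bound $K^{w+1}$ is the usual one for combining constraint tables along a tree [DP89].

The closest improvement we know is due to Harvey and Wood [HW18]. For a graph $G$ of maximum degree $\Delta$ and tree-width $w$, they prove that its line graph satisfies

$$\operatorname{tw}(L(G))\le \tfrac23(w+1)\Delta+\tfrac13w^2+\tfrac13\Delta-1 .$$

Together with [MS08], this gives exponent $2/3$ in the special case where each shared node lies in two cones, the domains have equal size, and $\Delta\gg w$. For path-width they obtain the sharp coefficient $1/2$. They conjecture that the tree-width bound can be improved (their Conjecture 5.2). We borrow their idea of placing each vertex at a balanced point of the decomposition. We show that their coefficient $2/3$ cannot be lowered, and that an algorithm can nevertheless reach $1/2$ for all architectures.

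Fast matrix multiplication was applied to graph decompositions by Dorn [Dor06]. Our reduction to a matrix product adapts Strassen's argument [Str88] that every $m\times m\times m$ tensor has asymptotic rank at most $m^{2\omega/3}$. We then use the rectangular bounds of Uznański [Uzn26] and of Amanov, van den Berg and Zuiddam [ABZ26], which extend the bound $\omega\le 9/4$ of [Ope26].

Our conditional lower bound uses the variable-grouping method of [LMS18]. Since the Exponential Time Hypothesis was refuted in 2026 (see [PW26]), we start from Lampis's hypothesis about path-width [Lam25]. It is implied by SETH for clauses of unbounded length; [GMO+26] discusses its status. We also show that some such assumption is needed: for path-decompositions, the lower bound is equivalent to it.

The monotone lower bound uses Razborov's approximation method [Raz85] with parity constraints. This combination is familiar from work on lifting [GGKS18, RV25], and the parity argument from work on local consistency [ABD07]. The new ingredient there is the graph. We give the short circuit argument in full.

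## 3 A Formalization of the Cost of Loading

### 3.1 Tasks and Architectures

We use Judd's model. An *architecture* is a directed acyclic graph consisting of input posts and $n$ nodes, some of which are outputs. An *item* gives a bit to every post and a desired response in $\{0,1,*\}$ to every output, where $*$ permits either value. A *task* is a set of items. We write $N$ for the total input size. Logarithms are binary.

### 3.2 Node Functions

A *configuration* gives each node of fan-in $d$ a function from a set $\mathcal F_d$ of Boolean functions. It *performs* a task if it produces all the specified responses. For the algorithms, we assume that the members of $\mathcal F_d$ can be listed and evaluated in time polynomial in $d$ and $|\mathcal F_d|$. For the lower bounds, we assume that $\mathcal F_d$ contains all linear threshold functions, so that $|\mathcal F_d|\ge 2^{d(d-1)/2}$ [Mur65]. Both assumptions hold for the threshold functions and for the set of all Boolean functions.

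### 3.3 Cones and Their Interaction

The *support cone* of an output consists of that node and all nodes with a path to it. Posts are not included, and nodes in no cone are discarded. The *SCI graph* has the cones as vertices, two being adjacent when they intersect.

The *cone bound* $K\ge2$ is the largest number of configurations of a single cone. The *table* $\tau_c$ of a cone $c$ has one bit for each of its configurations, saying whether its output is correct on every item. All tables can be computed in time $(KN)^{O(1)}$.

A *tree-decomposition* of a graph is a tree with a *bag* of graph vertices at each of its vertices. Every edge of the graph lies in a bag, and the bags containing any one graph vertex form a nonempty subtree. The *width* is the largest bag size minus one. If the tree is a path, we have a *path-decomposition*.

### 3.4 The Computational Problem

**Instance:** An architecture with cone bound $K$, a task, and a tree-decomposition of the SCI graph of width $w$.

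**Question:** Find a configuration that performs the task, or report that none exists.

In a bound $K^{\lambda w}(KN)^{O(1)}$, the degree of the polynomial may depend on $\lambda$ but not on $w$.

## 4 Complexity Results

### 4.1 A Lower Bound on Grids

**Definition** The *primal graph* of a formula joins variables that occur in a common clause. The *primal pathwidth SETH* (pw-SETH) asserts that for no $\delta>0$ can satisfiability of a 3-CNF formula $\varphi$, given with a path-decomposition of its primal graph of width $p$, be decided in time $2^{(1-\delta)p}|\varphi|^{O(1)}$.

**Theorem 1** *Assume pw-SETH, and let the node functions include the threshold functions. For every $0<\varepsilon<1/2$ there are arbitrarily large constants $K$ for which loading cannot be decided in time $K^{(1/2-\varepsilon)w}N^{O(1)}$. This holds even when*

- *the architecture has depth 2 and bounded fan-in,*
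- *every cone has seven nodes, and*
- *the SCI graph is a rectangular grid with $w$ rows.*

*Proof.* Almost all of a cone's $\log K$ bits must be used to carry information across it. We therefore store information in two nodes of large fan-in and keep the rest of the cone of fixed size.

Fix a large $d$. Every nonconstant function is 0 somewhere and 1 somewhere. So there are patterns $\alpha,\beta\in\{0,1\}^d$ for which

$$H=\{f\in\mathcal F_d: f(\alpha)=0,\ f(\beta)=1\}$$

has at least $(|\mathcal F_d|-2)/4^d$ members. Put $b=\lfloor\log|H|\rfloor$. Fix a *decoding* map from all Boolean functions on $\{0,1\}^d$ to $\{0,1\}^b$ that takes $H$ onto $\{0,1\}^b$.

*Programs.* A *program* acts on $w$ registers, each holding a Boolean function on $\{0,1\}^d$, initially arbitrary. It is a sequence of instructions of two kinds. A *reset* replaces the contents of one register by an arbitrary function. A *test* is a nonempty clause whose literals are values $f(z)$ of the current functions, or their negations. A run is accepting if all tests are true.

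Let $\varphi$ have a path-decomposition of width $p$. Greedily assign its variables to $p+1$ slots so that variables in a common bag have different slots. Store the slots, $b$ at a time, as the decoded contents of registers, and add one spare register. Thus $w=\lceil (p+1)/b\rceil+1$.

The program follows the bags in order. When a new variable takes a slot of register $i$, it does the following.

1. Reset the spare register, and require it to decode to the same string as register $i$.
2. Reset register $i$, and require the two decoded strings to agree outside that slot.

When a clause of $\varphi$ first lies in the current bag, the program requires the decoded slots to satisfy it. Each requirement concerns at most $3\cdot2^d$ bits, so it is a conjunction of a constant number of tests.

A satisfying assignment gives an accepting run using only functions in $H$. Conversely, any accepting run gives a satisfying assignment, because a variable's decoded value stays fixed while that variable is in the bags.

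*The architecture.* Arrange output nodes, called *cells*, in a grid with $w$ rows. Each cell reads a control post $\theta$ and six hidden nodes:

- register nodes $u$ and $v$, of fan-in $d$, on its west and east sides;
- flag nodes $q_W,q_N,q_E,q_S$, of fan-in 2, one on each side.

Adjacent cells share the nodes on their common side. Every hidden node reads its own private posts. The SCI graph is the grid, which has a path-decomposition of width $w$. Also $K=|\mathcal F_d|^2|\mathcal F_2|^4|\mathcal F_7|$. Since $b\ge\log|\mathcal F_d|-2d-2$, which grows at least quadratically in $d$,

$$\log K\le 2b+4d+148=(2+o(1))\,b\qquad(d\to\infty). \tag{1}$$

Each item will specify the response of one cell only, so we describe it by the patterns fed to that cell's hidden nodes and by $\theta$. Other posts receive 0, except for some unconnected posts that number the items and keep the stimuli distinct. Call $\alpha$ and $\beta$ the *low* and *high* patterns of a register node, and $00$ and $11$ those of a flag.

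*Calibration.* Let $g$ be the threshold function

$$g=[\,u-v+q_W+q_N-q_E-q_S\ge\theta\,].$$

For every cell and each of the $2^7$ arguments of $g$, include an item that feeds the corresponding low and high patterns and demands the value of $g$.

As $g$ depends on all its variables, these items force each hidden node to distinguish its low pattern from its high one. When analysing a solution we may complement hidden nodes and absorb the change in the cells, since we will not use membership in $\mathcal F$. So we may assume that every hidden node gives 0 on its low pattern and 1 on its high one. Every cell then computes exactly $g$.

*Copying.* To make a cell *copy*, include two items for each $z\in\{0,1\}^d$. Both feed $z$ to $u$ and $v$, and low patterns to the flags. One has $\theta=0$ and response 1; the other has $\theta=1$ and response 0. Together they say that $u(z)=v(z)$. A reset of register $i$ is represented by a column in which every cell copies except the one in row $i$.

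*Testing.* A test with $t$ literals is represented by $t$ columns of copying cells. Sort the literals by their registers, $i_1\le\dots\le i_t$, and put the $j$th at the cell in row $i_j$ of the $j$th column. Join these cells by a path that moves only east and south.

Include one item for each cell on the path, with $\theta=0$ and response 1. Feed $01$ to the flags through which the path enters and leaves. At the last cell, feed the high pattern to the east flag. All other flags get the low pattern. Feed $(u,v)$ the patterns

- $(z,\alpha)$ if the cell holds the literal $f(z)$,
- $(\beta,z)$ if it holds the literal $\neg f(z)$, and
- $(\alpha,\alpha)$ if it holds no literal.

Taking the value of an absent literal to be 0, the item says that

$$\text{outgoing flag}\ \le\ \text{incoming flag}+\text{value of the literal}.$$

The first incoming value is 0 and the last outgoing value is 1. Each intermediate flag can be given either value on $01$, by choosing AND or OR. These items can therefore be satisfied exactly when some literal is true.

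Lay out the instructions from west to east. An accepting run with functions in $H$ gives a configuration that performs the task, and any configuration that performs the task gives an accepting run. The instance has size polynomial in $|\varphi|$.

By (1), for all large $d$ we have $(1/2-\varepsilon)\log K\le(1-\varepsilon)b$. The excluded algorithm would then decide $\varphi$ in time $2^{(1-\varepsilon)p}|\varphi|^{O(1)}$. □

Judd's shallow families allow cones with polynomially many configurations, and his tractability theorem is stated to allow $w=O(\log n)$. The construction shows that these two allowances cannot be used together.

**Corollary 1** *Assume pw-SETH and allow all Boolean node functions. Loading is not in polynomial time for architectures with seven-node cones, $K\le n$ and $w=O(\log n)$.*

*Proof.* Now $b=2^d-2$, and decoding can simply read off the values outside $\{\alpha,\beta\}$. Each requirement becomes $O(b)$ tests of at most three literals, so $d$ need not be constant. Take $2^d=\Theta(\sqrt p)$. Then $\log K=\Theta(\sqrt p)$ and $w=O(\sqrt p)$. Append columns without items until $n\ge K$. A polynomial algorithm would decide $\varphi$ in time $2^{O(\sqrt p)}|\varphi|^{O(1)}$. □

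### 4.2 An Algorithm That Meets the Bound

**Theorem 2** *For every $\varepsilon>0$ and every efficiently listable node function set, loading can be done deterministically in time $K^{(1/2+\varepsilon)w}(KN)^{O(1)}$, given a tree-decomposition of the SCI graph of width $w$.*

Let $\omega(x,y,z)$ be the infimum of the $t$ for which the product of an $m^x\times m^y$ matrix and an $m^y\times m^z$ matrix has bilinear rank $O(m^t)$ over $\mathbb Q$. It is symmetric in its arguments. We use the following result.

**Fact** ([Uzn26]; [ABZ26, Theorem 1.2]) *Let $x\ge y\ge z>0$. If $z(x+y)\le xy$, then $\omega(x,y,z)=x+y$. Otherwise $\omega(x,y,z)\le (xy+yz+zx)^2/(4xyz)$.*

The second expression exceeds $x+y$ by $(z(x+y)-xy)^2/(4xyz)$, so it is an upper bound in both cases. Substitution gives, for all positive $a_1,a_2,a_3$,

$$\omega(2a_1a_3,\,2a_1a_2,\,2a_2a_3)\le\tfrac12(a_1+a_2+a_3)^2. \tag{2}$$

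**Lemma 1** *Fix $\varepsilon>0$. Let $M_1,\dots,M_k$ be three-way 0/1 arrays, each with at most $K$ entries and with sides of length at most $\sqrt K$. Given integer vectors $A,B$ with $\ell$-bit entries, the vector*

$$C(z)=\sum_{x,y}A(x)B(y)\prod_{j=1}^kM_j(x_j,y_j,z_j)$$

*can be computed in time $K^{(1/2+\varepsilon)k}(Kk\ell)^{O(1)}$.*

*Proof.* Partition the arrays into sets $J_1,J_2,J_3$, and write $x^i$ for $(x_j)_{j\in J_i}$, and likewise $y^i,z^i$. Compute in turn

$$
\begin{aligned}
A'(x^3,z^1;\,x^2,y^1)&=\sum_{x^1}A(x)\prod_{j\in J_1}M_j(x_j,y_j,z_j),\\
B'(x^2,y^1;\,y^3,z^2)&=\sum_{y^2}B(y)\prod_{j\in J_2}M_j(x_j,y_j,z_j),\\
C'&=A'B',\\
C(z)&=\sum_{x^3,y^3}C'(x^3,z^1;\,y^3,z^2)\prod_{j\in J_3}M_j(x_j,y_j,z_j).
\end{aligned}\tag{3}
$$

The third line is a matrix product. Each other line applies a Kronecker product of linear maps. Apply its factors one at a time, starting with those that shorten the vector. No intermediate vector is then longer than both the first and the last, and each factor costs $O(K)$ operations per entry. Since $A,B,C$ have length at most $K^{k/2}$, it remains to bound the sizes of the matrices and the cost of their product.

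Fix a large integer $s$. Give an array with sides $d_1,d_2,d_3$ a *type* $a=(a_1,a_2,a_3)$ of positive integers satisfying

$$a_1+a_2+a_3=s,\qquad d_i\le K^{a_i/(s-3)}.$$

A type exists because the integers $\lfloor(s-3)\log_Kd_i\rfloor+1$ sum to at most $s$. There are at most $s^2$ types. By adding at most $s^3$ arrays that consist of a single 1, we may assume that the number of arrays of type $a$ is a multiple $sk_a$ of $s$.

Put $a_ik_a$ of the arrays of type $a$ into $J_i$. The inner index $(x^2,y^1)$ of the product then takes at most

$$\prod_aK^{2a_1a_2k_a/(s-3)}$$

values. The row and column indices obey the same bound, with $a_1a_3$ and $a_2a_3$ in place of $a_1a_2$.

By (2), we can fix for each type an integer $m_a\ge2$ and a rational bilinear algorithm of rank at most $m_a^{s^2/2+1}$ for dimensions $m_a^{2a_1a_3},m_a^{2a_1a_2},m_a^{2a_2a_3}$. Use it for $\lceil k_a\log_{m_a}K/(s-3)\rceil$ levels of a recursion, padding with zeros. The product of the ranks over all levels and types is

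$$O\!\left(K^{(k+s^3)(s^2/2+1)/(s(s-3))}\right).$$

The rank of a matrix product is at least the size of each of its three matrices. So this expression also bounds the sizes of $A',B',C'$ and the work at each level. There are $O(k\log K)$ levels, and the finitely many fixed algorithms keep all numbers of polynomial length. Finally, $(s^2/2+1)/(s(s-3))\to1/2$ as $s\to\infty$. □

*Proof of Theorem 2.* We count the configurations accepted by all tables. To find one, fix the node functions one at a time by zeroing table entries, and repeat the count. We may assume $n\ge3$.

*Preparing the tree.* The cones containing a node $v$ form a clique of the SCI graph, so they lie in a common bag. Attach to that bag a leaf named $v$ whose bag consists of these cones. Prune branches without named leaves, split vertices of degree above 3 by copying their bags, and suppress vertices of degree 2.

We obtain a tree $\mathcal T$ whose leaves are the network's nodes and whose other vertices have degree 3. Let $\mathcal T_c$ be the smallest subtree containing the nodes of cone $c$. Each vertex of $\mathcal T$ lies in at most $w+1$ of these subtrees.

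Give each node of $c$ a weight equal to the logarithm of its number of functions. Choose a weighted centroid $\mu_c$ of $\mathcal T_c$, possibly a leaf. Each component left by removing $\mu_c$ has at most half the total weight.

For an edge $e$ of $\mathcal T$, let $\Omega(c,e)$ be the set of configurations of those nodes of $c$ that $e$ separates from $\mu_c$. Then $|\Omega(c,e)|\le\sqrt K$, and $\Omega(c,e)$ is a singleton if $e\notin\mathcal T_c$. A *state* of $e$ chooses one element of $\Omega(c,e)$ for each $c$. An edge has at most $K^{(w+1)/2}$ states.

*Local conditions.* At an internal vertex $t$ with edges $e_1,e_2,e_3$, each cone with $t\in\mathcal T_c$ gives an array $M_{c,t}$ on $\Omega(c,e_1)\times\Omega(c,e_2)\times\Omega(c,e_3)$.

- If $t=\mu_c$, the three arguments partition a configuration of $c$. Let $M_{c,t}=\tau_c$.
- Otherwise, let $M_{c,t}$ indicate that the argument on the edge towards $\mu_c$ is the union of the other two.

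In both cases the array has at most $K$ entries. In the second case, the number of entries is the square of one side.

At a leaf $v$, give a state of its edge a weight. This is the number of functions $f$ for $v$ such that, for every cone $c\ni v$:

- if $\mu_c\ne v$, the state's component for $c$ equals $f$;
- if $\mu_c=v$, that component together with $f$ is accepted by $\tau_c$.

A configuration of the network determines exactly one consistent state on every edge, and the table of each cone is checked at its centroid. So the desired count is the sum, over all choices of states, of the product of all leaf weights and all array entries.

Root $\mathcal T$ at a leaf and evaluate this sum from the other leaves inward. At each internal vertex, the step is the computation of Lemma 1 with $k\le w+1$. The entries count partial configurations, so they have $O(n\log K)$ bits. □

The same construction gives a converse to Theorem 1.

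**Corollary 2** *If pw-SETH fails, there are $\varepsilon>0$ and $K_0$ such that loading with $K\ge K_0$, given a path-decomposition of width $w$, takes time $K^{(1/2-\varepsilon)w}(KN)^{O(1)}$.*

*Proof.* Here $\mathcal T$ can be taken to be a path with pendant leaves. Encode each component of a state on the path in at most $\frac12\log K+1$ bits, and each node function in at most $\log K+1$ bits. At a vertex of the path, each cone imposes a condition on its components on the incident path edges and on the function of one leaf. This condition involves $O(\log K)$ bits, so it is a CNF of size $K^{O(1)}$.

Move along the path, holding that function and replacing the components one cone at a time. This gives a path-decomposition of the formula of width $w(\frac12\log K+1)+O(\log K)$. Splitting long clauses adds only a constant. An algorithm with savings $\delta$ now gives the claim with $\varepsilon=\delta/4$ and $K_0=2^{4/\delta}$. □

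### 4.3 The Limit of Monotone Computation

**Definition** A *monotone loader* for an architecture is a circuit of binary AND and OR gates whose inputs are the entries of the cone tables, and possibly constants. For every setting of the tables, whether or not it arises from a task, the circuit must output 1 exactly when some configuration is accepted by all of them.

Dynamic programming that joins and projects tables in a fixed order is a monotone loader, whatever decomposition it uses.

**Theorem 3** *Every architecture whose SCI graph has tree-width at most $w$ has a monotone loader of size $O(n(w+1)K^{2w/3+2})$. Conversely, fix $w\ge2$ and let the node functions include the threshold functions. There are depth-2 architectures, with SCI tree-width at most $w$ and arbitrarily large $K$, whose monotone loaders all have size*

$$\Omega_w\!\left(K^{2w/3}/(\log K)^{4w}\right).$$

For the upper bound, follow the proof of Theorem 2 with OR and AND in place of sum and product. In (3), put each array into the set $J_i$ for which its $i$th side is longest, and multiply the matrices by the schoolbook method. Each array contributes its two shorter sides to the product of the three dimensions, a factor of at most $K^{2/3}$. The product therefore costs $O(K^{2(w+1)/3})$ gates. The other steps cost at most $O((w+1)K)$ times as much.

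For the lower bound we need a graph in which $w$ cones must all divide three ways at once.

**Definition** The graph $G_w$ has a *spine* $s_1,\dots,s_w$ and three *pages*. Page $h$ has vertices $(h,i,j)$ for $1\le i\le w$ and $1\le j\le4w$. Its $i$th *arm* is the path $s_i,(h,i,1),\dots,(h,i,4w)$. In addition, $(h,i,j)$ is joined to $(h,i+1,j)$ when $i<w$ and $i+j$ is even. For $1\le t\le2w$, the vertices of a page with $j\in\{2t-1,2t\}$ induce a connected subgraph, called a *column*. A *cross* consists of two arms from the same spine vertex, together with one column from each of their two pages.

**Lemma 2** *The graph $G_w$ has maximum degree 3 and tree-width at most $w$. Crosses are connected, and any two share a vertex. Every set of fewer than $2w$ edges is avoided by some cross.*

*Proof.* A page vertex has at most one edge outside its arm, which gives the degree bound. A page together with the spine is a subgraph of a grid with $w$ rows. It has a path-decomposition of width $w$ that starts at the spine. Join the three decompositions at a bag consisting of the spine.

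A column meets every arm of its page. Hence crosses are connected. Two crosses use a common page, in which the arm of one meets the column of the other.

Given fewer than $2w$ edges, some spine vertex has at most one of them on its three arms, so two of its arms are untouched. Each page has $2w$ disjoint columns, so it has an untouched column. □

*Proof of the lower bound in Theorem 3.* Write $G_w=(V,E)$ and $k=2w$. Take a hidden node for each edge, reading $d$ private posts. Take an output for each vertex, reading the hidden nodes of its edges. The SCI graph is $G_w$. With $D=|\mathcal F_d|$ we have $D^3\le K\le256D^3$.

We use only tables that ignore the output node's own function. A loader must then decide whether some $x\in[D]^E$ is accepted at every vertex. We evaluate it on two kinds of random input.

- For uniform $x\in[D]^E$, each table accepts only the restriction of $x$. The loader outputs 1.
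- For a uniform colouring $\gamma:E\times[D]\to\{0,1\}$, the table at $c$ accepts when $\sum_{e\ni c}\gamma(e,x_e)\equiv\chi_c\pmod2$. Here $\chi$ is 1 at one fixed vertex and 0 elsewhere. The equations sum to $0\equiv1$, so the loader outputs 0.

*Good labellings.* For $S\subseteq E$ with $|S|<k$, let $B(S)$ be the component of $G_w-S$ that contains the crosses avoiding $S$. By Lemma 2 it is well defined, and $B(S')\subseteq B(S)$ whenever $S\subseteq S'$ and $|S'|<k$.

Call $y\in\{0,1\}^S$ *good* if it extends to a labelling of $E$ with $\sum_{e\ni c}y_e\equiv\chi_c$ at every $c\notin B(S)$. The empty labelling is good, since $G_w$ is connected. For $S\subseteq S'$ as above:

1. A good labelling of $S'$ restricts to a good labelling of $S$. This follows from $B(S')\subseteq B(S)$.
2. A good labelling of $S$ extends to a good labelling of $S'$. Take an extension to $E$ whose violated equations all lie in $B(S)$. Flip labels along paths in that component to move every violation to one vertex of $B(S')$. No edge of $S$ is flipped.

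If $S$ is the set of edges at a vertex $c$, then $|S|\le3<k$ and $c\notin B(S)$. So a good labelling of $S$ satisfies the equation at $c$.

*Approximators.* A *term* is a map $\rho:S\to[D]$ with $|S|<k$, regarded as a set of pairs. It accepts $x$ if $\rho\subseteq x$. It accepts $\gamma$ if the labelling $e\mapsto\gamma(e,\rho(e))$ is good. By property 1, subterms of an accepting term also accept. By property 2, every term accepts $\gamma$ with probability at least $2^{-k}$. A family of terms accepts if one of its members does.

Put $P=\lceil2^kk\ln D\rceil$. Suppose that $P$ distinct terms with the same domain have all pairwise intersections equal to $\kappa$. To *pluck* them is to replace them by $\kappa$.

Condition on colours of the pairs in $\kappa$ that make $\kappa$ accept. By property 2, each of the $P$ terms then accepts with probability at least $2^{-k}$, and these events are independent. So a plucking creates a newly accepted $\gamma$ with probability at most $(1-2^{-k})^P\le D^{-k}$. It never loses an accepted $x$.

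The sunflower lemma [ER60] says that among more than $j!(P-1)^j$ sets of size $j$, some $P$ have equal pairwise intersections. Hence a family that cannot be plucked has at most

$$M=2^{|E|}k!\,P^k=O_w\big((\log D)^k\big)$$

terms.

Assign families to the gates of a loader. An input gets the single term that indexes its table entry. The constants 0 and 1 get $\emptyset$ and $\{\emptyset\}$. At an OR gate, take the union of the two families. At an AND gate, take all consistent unions of one term from each, and discard those of size at least $k$. In both cases, then pluck as long as possible.

Consider these two assertions about a gate:

- if the gate outputs 1 on $x$, its family accepts $x$;
- if its family accepts $\gamma$, the gate outputs 1 on $\gamma$.

Both hold at inputs. Suppose that they hold at the predecessors of a gate. The first can fail at the gate only if $x$ extends one of at most $M^2$ discarded unions. The second can fail only through one of at most $M^2$ pluckings, since each plucking reduces the number of terms. Each gate thus adds at most $M^2D^{-k}$ to either failure probability.

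If the output's family is empty, the first assertion fails for every $x$. If it is nonempty, the second fails with probability at least $2^{-k}$. The loader therefore has at least $D^k/(2^kM^2)$ gates. Substituting $k=2w$ and $K=\Theta(D^3)$ gives the bound. □

**Corollary 3** *For all $w\ge2$ and all positive multiples $\Delta$ of 3, some graph $G$ of maximum degree $\Delta$ and tree-width at most $w$ has $\operatorname{tw}(L(G))\ge\frac23w\Delta-1$.*

*Proof.* Replace each edge of $G_w$ by $\Delta/3$ parallel paths of length two. The tree-width stays at most $w$. Consider the edge sets of connected subgraphs that contain all vertices of some cross. In $L(G)$ these sets are connected, and any two intersect or are adjacent. That is, they form a bramble.

Fewer than $2w\Delta/3$ edges sever fewer than $2w$ of the parallel bundles completely, so by Lemma 2 they miss one of these sets. A graph with a bramble that needs $r$ vertices to meet all its members has tree-width at least $r-1$ [ST93]. □

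## 5 Conclusions

The coefficient of $w$ in the exponent of Judd's algorithm can be lowered from 1 to any number above $1/2$. Under pw-SETH it cannot go below $1/2$, already for two-layer threshold networks on a grid. Monotone computation on arbitrary cone tables stops at $2/3$, and the obstruction is a single three-way branching of the SCI graph.

The algorithm inherits the large constants of fast matrix multiplication, and its polynomial factor grows as $\varepsilon$ shrinks. The results therefore settle the coefficient of $w$, but not the best running time at each small width. It also remains open whether beating $1/2$ on general tree-decompositions is equivalent to a faster satisfiability algorithm, as it is on path-decompositions.
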